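# Multiplicatively Biased Competitive Learning Can Use Every Neuron and Deliver Only Two Codewords

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choy and Siu gave conditions under which every neuron of a multiplicatively biased competitive learning (MBCL) model wins infinitely often. A learned codebook, however, is used without the bias. We ask how many of its $N\ge3$ codewords are then live, meaning that their Voronoi regions have positive probability. For frequency sensitive competitive learning with bias exponent $\beta$ and learning rate asymptotic to $a/t$, where $a\ge20(1+\beta)N$, we construct a smooth, compactly supported, high-dimensional source on which eventually only two codewords are live, although every neuron wins almost exactly $1/N$ of the inputs. This happens with probability at least $1-\varepsilon$ from every initial state in a prescribed bounded range, even from an optimal codebook. On a second high-dimensional source, only two codewords are live at the global optimum of the objective of distortion sensitive competitive learning. Finally, the least possible number of live codewords at an equilibrium of a squared-error MBCL is exactly $\lfloor N/2\rfloor+1$ on the line and two in every higher dimension.**

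***Index Terms*—Dead codewords, multiplicatively biased competitive learning, neuron underutilization problem, vector quantization.**

## I. Introduction

A competitive learning model maintains $N$ weight vectors $w_i\in\mathbb R^K$. Each input $x(t)$ is awarded to one neuron, whose weight vector moves toward it. If the nearest neuron always wins, some neurons may never learn [2]. The multiplicatively biased competitive learning (MBCL) model of Choy and Siu [1] counters this by awarding the input to a neuron with the least *score*

$$M_i\,|x(t)-w_i(t)|^2, \tag{1}$$

where the multiplier $M_i>0$ grows with a bias factor $b_i$. Ties may be broken arbitrarily. Let $\gamma_i(t)$ be one for the winner and zero otherwise. The updates are

$$w_i(t+1)=w_i(t)+\alpha(t)\gamma_i(t)\,(x(t)-w_i(t)),\qquad b_i(t+1)=b_i(t)+\gamma_i(t)F. \tag{2}$$

We consider two families with $M_i=b_i^\beta$ and $\beta>0$. Frequency sensitive competitive learning (FSCL) [3] has $F=1$. Distortion sensitive competitive learning (DSCL) [4] has $F=|x(t)-w_i(t)|^2$. For $\beta=1$, these are the squared-error forms of the two instances to which the theorem of [1] is applied. That theorem states that, for independent inputs with a Lipschitz density of bounded support, every neuron wins infinitely often with probability one.

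One motivation in [1] is vector quantizer design, where a codeword that represents no input is wasted. But the finished quantizer encodes by the nearest-neighbor rule, not by (1). Our objective is to determine how much of the guarantee survives this change of rule. We show that in the worst case it gives nothing beyond an elementary consequence of convexity.

Section II defines the problem and reviews earlier work. Section III states three theorems and proves the main one. Section IV concludes, and the appendixes contain the remaining proofs.

## II. Codeword Underutilization Problem

### A. Definition

Throughout, the inputs are independent with a common density $p$. A source is *admissible* if $p$ is infinitely differentiable and has compact support. Such a source meets the conditions on the input in [1, Theorem 1].

*Definition 1:* The codeword $w_i$ is *live* if its Voronoi region $\{x:|x-w_i|\le|x-w_k|\ \forall k\}$ has positive probability. Otherwise it is *dead*. □

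*Definition 2:* An *equilibrium* consists of distinct codewords $w_i$ and multipliers $M_i>0$ such that each region $\Omega_i$ defined by (1) has positive probability and centroid $w_i$. □

Thus, at an equilibrium, all neurons are utilized and all mean weight updates vanish. The definition does not depend on how the multipliers are produced.

### B. Implications of Dead Codewords

A dead codeword can be deleted without changing the quantizer. An optimal codebook for an admissible source has no dead codewords [5, Theorem 4.1].

At the other extreme, *every codebook of size at least two in the convex hull of the support has at least two live codewords.* Suppose that only $w_k$ is live, and let $i\ne k$. Then $w_i\neq w_k$, and the support lies in the closed half-space $\{x:|x-w_k|\le|x-w_i|\}$. This half-space does not contain $w_i$, a contradiction.

If $0\le\alpha(t)\le1$, weights that start in the convex hull remain there. Two live codewords are then guaranteed however the winners are chosen.

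### C. Earlier Work on Utilization

The conscience mechanism [6] and the FSCL [3] were designed to equalize winning frequencies. The one-dimensional codeword distribution of the FSCL was studied in [7], and its final phase was analyzed by a diffusion approximation in [8]. Banerjee and Ghosh [9] used frequency sensitivity to balance clusters on high-dimensional spheres. Balance can also be imposed by size constraints [10] or optimal transport [11].

The closest observation we know is by Cui *et al.* [12], who note that balanced fitting need not give uniform use under nearest-codeword encoding. We know of no earlier determination of how many codewords can be dead.

Two ideas used below come from elsewhere. The tendency of central points to be nearest neighbors of most high-dimensional data is known as hubness [13]. The last part of Appendix C is a standard lock-in argument from stochastic approximation; see, for example, [14].

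## III. Theorems and Proof

### A. Preliminaries

Define

$$\Pi_i(r,t)=\prod_{r\le q<t}\bigl(1-\gamma_i(q)\alpha(q)\bigr),\qquad g_i(r,t)=\gamma_i(r)\alpha(r)\Pi_i(r+1,t).$$

For $T\le t$, iteration of (2) gives the convex combination

$$w_i(t)=\Pi_i(T,t)w_i(T)+\sum_{T\le r<t}g_i(r,t)x(r). \tag{3}$$

The *effective count* of neuron $i$ is

$$B_i=b_i(1+|w_i|^2)^{1/\beta}.$$

Its score for a unit input orthogonal to $w_i$ is therefore $B_i^\beta$.

*Lemma 1:* Consider the FSCL with $0<\alpha(t)<1$ and $b_i(0)\le R$. Let $T\ge R$, and suppose that $a/2\le t\alpha(t)\le2a$ for $t\ge T$.

1) If $0<\kappa\le1$ and $b_i(q)\ge\kappa q$ for $T\le q<t$, then $\Pi_i(r,t)\le e^{3a/2}(r/t)^{\kappa a/2}$ for $T\le r\le t$.
2) If neuron $i$ wins at time $t\ge T$, with $|x(t)|\le2$ and $|w_i|\le1$, then $B_i$ changes by $1+O(|w_i|+1/t)$. The implied constant depends only on $a$ and $\beta$.

*Proof:* Summation by parts gives

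$$\sum_{r\le q<t}\frac{\gamma_i(q)}q=\frac{b_i(t)}t-\frac{b_i(r)}r+\sum_{r\le q<t}\frac{b_i(q+1)}{q(q+1)}. \tag{4}$$

Since $b_i(r)\le2r$, this is at least $\kappa\log(t/r)-3$, which proves 1). For 2), the win changes $|w_i|^2$ by $O(\alpha|w_i|+\alpha^2)$, and $b_i\alpha\le4a$. □

### B. The Theorems

*Theorem 1:* Let $N\ge3$, $\beta>0$, $R\ge2$ and $0<\varepsilon<1$. Suppose that

$$0<\alpha(t)<1,\qquad t\alpha(t)\to a,\qquad 20(1+\beta)N\le a<\infty.$$

There are a dimension $K$ and an admissible source, supported in the ball $|x|\le2$, with the following property. Start the FSCL from any state with $|w_i(0)|\le R$ and $1/R\le b_i(0)\le R$. With probability at least $1-\varepsilon$, for all sufficiently large $t$,

1) every neuron satisfies $(1-\varepsilon)/N\le b_i(t)/t\le(1+\varepsilon)/N$, and
2) exactly two codewords are live. □

The permitted initial weights include independent samples from the source and every optimal codebook. By Section II-B, the number two cannot be reduced.

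The second theorem shows that dead codewords also occur at global optima. For a measurable partition $(\Omega_i)$ and a codebook, write

$$D_i=\int_{\Omega_i}|x-w_i|^2p(x)\,dx.$$

In a steady state of the DSCL, $b_i$ is proportional to $D_i$. Rule (1) and the centroid condition are then the first-order conditions for minimizing $\sum_iD_i^{1+\beta}$.

*Theorem 2:* Let $N\ge3$ and $\beta>0$. There are a dimension $K$, an admissible source and $\varepsilon_0>0$ such that exactly two codewords are live whenever a partition and codebook come within $\varepsilon_0$ of the infimum of either

1) $\sum_iD_i^{1+\beta}$, or
2) $\sum_iD_i$, subject to $\mathcal P(\Omega_i)=1/N$ for all $i$. □

The third theorem gives the exact worst case for equilibria in every dimension.

*Theorem 3:* Let $N\ge3$. Put $\ell_1=\lfloor N/2\rfloor+1$ and $\ell_K=2$ for $K\ge2$.

1) Every equilibrium of an admissible source in $\mathbb R^K$ has at least $\ell_K$ live codewords.
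2) For every $K$ and $\beta>0$, and for each of the FSCL and the DSCL, some admissible source has an equilibrium with exactly $\ell_K$ live codewords and the following property. Whenever $0\le\alpha(t)\le1$, $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$, the weights converge to it with positive probability from a nonempty open set of initial states. □

Theorems 2 and 3 are proved in Appendixes B and C.

### C. The Proof of Theorem 1

We first describe the idea. Most inputs come from a high-dimensional unit sphere, the *background*. They pull the weights toward the origin and force the neurons to take turns. An *anchor* near the origin has probability slightly above $1/N$ and captures one neuron, which then has the largest bias. There are also $N-2$ rare *outliers*. Each captures a different neuron and pulls it slightly away from the origin. One neuron remains at the origin.

When the bias is removed, this last neuron is nearest to the whole background. The anchor neuron is nearest to everything else.

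*The Source:* Put

$$n=N-2,\quad \theta=\frac{\varepsilon}{5},\quad m=\frac{1+\theta}N,\quad f=\frac{1-m}{N-1},\quad c=\frac1{10N}.$$

Choose unit vectors $e,s_1,\dots,s_n\in\mathbb R^{n+1}$ with

$$s_j\cdot e=c,\qquad s_j\cdot s_l=-c\quad(j\ne l).$$

They exist because the prescribed Gram matrix is diagonally dominant. Let $s_0=\eta e$, with $0<\eta\le c$ so small that

$$m^\beta(1-\eta)^2>f^\beta,\qquad(1+4\eta^2)^{1/\beta}\le1.1. \tag{5}$$

By Lemma 1, we can also require that, at all large times,

$$\text{a win with }|w_i|\le2\eta\text{ raises }B_i\text{ by an amount in }[1-\theta/10,\,1+\theta/10]. \tag{6}$$

For small parameters $\chi\le1/4$ and $\delta$, set

$$\delta_j=\chi^j\delta,\qquad\zeta=\chi^{n+1}\delta,\qquad\sigma=\delta^3,\qquad L=\lceil\delta^{-20}\rceil.$$

An input in $\mathbb R^{n+1}\oplus\mathbb R^L$ is generated by choosing

- the anchor $s_0$, with probability $m$;
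- the outlier $s_j$, said to be of type $j$, with probability $\delta_j$;
- otherwise, a background point $z(t)$, uniform on the unit sphere of $\mathbb R^L$.

We then add independent noise with a smooth symmetric density supported in the ball of radius $\sigma$. The resulting source is admissible. Set $z(t)=0$ at nonbackground steps.

Number the neurons $0,\dots,N-1$, and call those other than $0$ *ordinary*. Define

$$\Delta(t)=\max_{i\ne0}\ \max\left\{\left|\frac{b_0(t)}t-m\right|,\ |w_0(t)-s_0|,\ \left|\frac{b_i(t)}t-f\right|,\ |w_i(t)|\right\}.$$

By (5), we can fix $\rho>0$ such that $\Delta(t)\le\rho$ and $\sigma\le\rho$ imply all of the following:

- neuron $0$ wins exactly when the input is an anchor;
- every neuron has $|w_i|\le2\eta$ and $b_i\ge t/(2N)$;
- conclusion 1) of Theorem 1 holds at time $t$.

The next lemma is proved in Appendix A.

*Lemma 2:* Let $\rho'>0$. For every sufficiently large $T$, and then every sufficiently small $\delta$, the following holds for all $\chi\le1/4$ and all permitted initial states. With probability at least $1-\varepsilon/6$, the neurons can be numbered so that $\Delta(T)\le\rho'$. □

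*Outline of the Proof:* We define an event of probability at least $1-\varepsilon$ and argue deterministically on it. First, we show that

$$\Delta(t)\le\rho\qquad(t\ge T). \tag{7}$$

Next, put $y_{ij}=s_j\cdot w_i$. We show that if neuron $i$ wins an outlier of type $j$ at time $t$, then every ordinary $k$ satisfies

$$y_{kj}(t)-y_{ij}(t)\le\omega(t):=\frac a4\left(\frac1t+2\zeta\right). \tag{8}$$

Finally, we find distinct ordinary neurons $i_1,\dots,i_n$ such that

$$i_j\text{ wins all but finitely many outliers of type }j. \tag{9}$$

Parameters are chosen in the order $\rho'$ (small), $A$ (large), $T$ (large), $\chi$ (small), $\delta$ (small). Constants denoted by $C$ do not depend on $T,\chi,\delta$. In the rest of this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with the other parameters fixed. They are uniform in time and in the initial state.

*The Event:* We require six properties.

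- **E1.** The conclusion of Lemma 2 holds.
- **E2.** For $t\ge T$, the number of anchors in $[T,t)$ differs from $m(t-T)$ by at most $\rho't$.
- **E3.** For every $i$, every $r\in\{T,2T,4T,\dots\}$ and $r\le t\le2r$,
$$\Bigl|\sum_{r\le q<t}\gamma_i(q)\alpha(q)z(q)\Bigr|\le r^{-1/4}+2aL^{-1/2}.$$
- **E4.** For every $i$ and $t\le\delta^{-12}$, we have $|z(t)\cdot w_i(t)|\le\delta^2$.
- **E5.** No outlier of type $j$ occurs before $1/(A\delta_j)$. For $t\ge A/\delta_j$, the number occurring before $t$ differs from $\delta_jt$ by at most $\delta_jt/(100a)$.
- **E6.** For every integer $h\ge1$, no interval in $[0,h/\zeta]$ contains at least $h+1$ outliers and at most $13Nh$ background inputs.

Each property can be made to fail with probability at most $\varepsilon/6$. For E2, use the strong law. For E5, use a union bound and Kolmogorov's inequality on dyadic intervals; the required $A$ is independent of the $\delta_j$.

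For E3 and E4, note that $\mathbb E(z\cdot v)^2\le|v|^2/L$. The conditional mean of $\gamma_i(q)z(q)$ given the past thus has norm at most $L^{-1/2}$. The martingale maximal inequality bounds the failure probability in E3 by $Cr^{-1/2}$ for each $r$, hence by $CT^{-1/2}$ in total. Chebyshev's inequality bounds that of E4 by $O(\delta^4)$.

For E6, delete the anchors from the input sequence. Each remaining input is independently an outlier with probability at most $\delta$. Failure requires $h+1$ outliers in a block of length $15Nh$ starting among the first $h/\zeta+1$ inputs. Its probability is at most

$$\sum_{h\ge1}(h/\zeta+1)\,2^{15Nh}\delta^{h+1}=O(\delta).$$

*Proof of (7):* Suppose that (7) holds on $[T,t)$. During this interval, neuron $0$ wins exactly the anchors. Lemma 1 gives

$$\Pi_i(r,t)\le C(r/t)^2,\qquad g_i(r,t)\le C/t\qquad(T\le r<t). \tag{10}$$

For ordinary $i$, group the terms of (3) as

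$$w_i(t)=\Pi_i(T,t)w_i(T)+\sum_{j=1}^n\lambda_{ij}(t)s_j+u_i(t)+v_i(t). \tag{11}$$

Here $\lambda_{ij}$ is the sum of $g_i(r,t)$ over outliers of type $j$, $u_i=\sum_{T\le r<t}g_i(r,t)z(r)$, and $|v_i|\le\sigma$. We claim that

$$0\le\lambda_{ij}(t)\le C\delta_j,\qquad|u_i(t)|\le C(t^{-1/4}+L^{-1/2}). \tag{12}$$

The first bound follows from (10), since E5 allows at most $C\delta_jt$ outliers of type $j$ before $t$. For the second, split the sum into the dyadic blocks of E3. The factor $\Pi_i(q+1,t)$ is nondecreasing in $q$. Summation by parts therefore bounds the block starting at $r$ by $C(r/t)^2(r^{-1/4}+L^{-1/2})$. Summing over blocks proves (12).

For large $T$ and small $\delta$, every ordinary weight consequently has norm at most $2\rho'$ throughout $[T,t]$. Convexity gives $|w_0(t)-s_0|\le\rho'$, and E2 gives $|b_0(t)/t-m|\le2\rho'$.

Every nonanchor input has norm within $\sigma$ of one. Hence an ordinary winner has count at most $((1+3\rho')/(1-3\rho'))^{2/\beta}$ times any other ordinary count. Apply this at each neuron's last win, or use E1 if it has not won since $T$. Since the counts sum to $t+\sum_i b_i(0)$, we obtain

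$$\Delta(t)\le C_0(\rho'+1/T),$$

where $C_0$ depends only on $N,\beta,R$. Choosing $\rho'$ small and $T$ large closes the induction. Thus (7) and (10)–(12) hold at all times from $T$ onward.

*Proof of (8):* For ordinary $i$ and $t\ge T$, we have $|z(t)\cdot w_i(t)|\le\delta^2$. This follows from E4 up to time $\delta^{-12}$, and from (10)–(12) afterward. Its score for a background input is therefore $B_i^\beta(1+O(\delta^2))$. In particular, a background winner $i$ satisfies

$$B_i(t)\le B_k(t)+\zeta t\qquad\text{for all ordinary }k. \tag{13}$$

Fix $t\ge1/(A\delta)$ and an ordinary neuron $i$, and put $h=\lceil\zeta t\rceil$. Let $r<t$ be the time of its last background win. By (7) and E5, such a time exists and $r\ge T$. Let $B_*$ be the least ordinary effective count at time $r$.

By (6), each win adds between $1/2$ and $2$ to the effective count. Hence $B_i(r+1)\le B_*+3h$. As long as neuron $i$ has made at most $h$ further wins, $B_i\le B_*+5h$. During that period, every background winner has effective count at most $B_*+6h$, by (13). The period therefore contains at most $13Nh$ background inputs.

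All wins of $i$ in $(r,t)$ are outliers. If there were more than $h$, E6 would fail. It follows that

$$|B_i(t)-B_k(t)|\le5\lceil\zeta t\rceil\qquad(i,k\ne0,\ t\ge1/(A\delta)). \tag{14}$$

For these times and neurons, (10)–(12) give $|w_i|=o(1)$ and

$$y_{ij}=\lambda_{ij}-c\sum_{l\ne j}\lambda_{il}+O(\delta^2)=O(\delta). \tag{15}$$

The score for an outlier of type $j$ is thus $B_i^\beta(1-2y_{ij}+o(\delta))$. If $i$ wins it, we take logarithms and use (14) and $B_i\ge t/(2N)$ to get

$$y_{kj}-y_{ij}\le5\beta N(1/t+\zeta)+o(\delta)\le\omega(t).$$

This proves (8).

We need one more consequence of (14). For ordinary $i,k$,

$$|\Pi_i(r,t)-\Pi_k(r,t)|=o(1)\qquad(t\ge r\ge1/(A\delta)). \tag{16}$$

Indeed, $|b_i(q)-b_k(q)|/q=o(1)$ for $q\ge r$, and

$$\log\Pi_i(r,t)=-(a+o(1))\sum_{r\le q<t}\gamma_i(q)/q.$$

Identity (4) gives (16) when $t/r\le Q$, for any fixed $Q$. When $t/r>Q$, both products are at most $C/Q^2$, and $Q$ is arbitrary.

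*Proof of (9):* Let $\tau_j$ be the first time at or after $A/\delta_j$ at which type $j$ occurs, and let $i_j$ be its winner. By E5, $\tau_j\le3A/\delta_j$. For small $\chi$, all outliers of types $l>j$ occur after $\tau_j$. We prove the following by induction on time:

(a) Every outlier of type $j$ from time $\tau_j$ onward is won by $i_j$.

(b) No outlier of type $l>j$ is won by $i_j$.

Statement (b) also makes the $i_j$ distinct. Suppose that both statements hold before time $t$. For $t>\tau_j$, let $H_j(t)$ be the sum of $g_{i_j}(r,t)$ over the outliers of type $j$ in $[\tau_j,t)$. Then

$$H_j(t)\ge0.8\,a/t,\qquad H_j(t)\ge\delta_j/C. \tag{17}$$

To see this, consider $I=[(1-1/(10a))t,t)$. The learning rates in $I$ sum to less than $0.11$, so each win in $I$ has coefficient at least $0.8a/t$. If $\tau_j\in I$, then $t\le2\tau_j$, and this one win gives both bounds. Otherwise $I$ lies after $\tau_j$. By E5, it contains at least $\delta_jt/(20a)$ outliers of type $j$, and in particular at least one. Again both bounds follow.

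For (a), suppose that type $j$ occurs at time $t>\tau=\tau_j$. Put $i=i_j$, and let $k\ne i$ be ordinary. By the induction hypothesis, $i$ has won no outlier of another type in $[\tau,t)$, and $k$ has won none of type $j$. Outliers of other types contribute negatively to $y_{kj}$. Thus (3) gives

$$y_{ij}(t)\ge\Pi_i(\tau,t)y_{ij}(\tau)+H_j(t)-\sigma,\qquad y_{kj}(t)\le\Pi_k(\tau,t)y_{kj}(\tau)+\sigma.$$

Using (8) at time $\tau$, together with (15) and (16), we obtain

$$y_{ij}(t)-y_{kj}(t)\ge H_j(t)-\omega(\tau)\Pi_i(\tau,t)-o(\delta).$$

Since $\zeta\tau\le3A\chi$, we have $\omega(\tau)\le0.3\alpha(\tau)$ for small $\chi$ and $\delta$. Also, $\alpha(\tau)\Pi_i(\tau,t)\le H_j(t)$. The difference is therefore at least $0.7H_j(t)-o(\delta)$. On the other hand, (17) and $\zeta\le\chi\delta_j$ give $\omega(t)\le0.5H_j(t)$ for small $\chi$. By (8), neuron $k$ cannot win. This proves (a).

For (b), suppose that type $l$ occurs at time $t$, and let $j<l$. The induction hypothesis gives $\lambda_{i_jl}(t)=0$. By (15) and (17),

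$$y_{i_jl}(t)\le-c\delta_j/C+o(\delta).$$

Choose an ordinary $k\notin\{i_1,\dots,i_{l-1}\}$. For $j'<l$, this neuron has won no outlier of type $j'$ since $\tau_{j'}$. Hence (10), (12) and $t\ge1/(A\delta_l)$ give

$$\lambda_{kj'}(t)\le C\delta_{j'}\tau_{j'}/t\le C\delta_l.$$

For $j'>l$, the bound $\lambda_{kj'}\le C\delta_l$ follows directly from (12). Thus $y_{kl}(t)\ge-C\delta_l-o(\delta)$, while $\omega(t)\le C\delta_l$. Since $\delta_l\le\chi\delta_j$, small $\chi$ ensures that $y_{kl}(t)-y_{i_jl}(t)>\omega(t)$. By (8), neuron $i_j$ cannot win. This proves (b), and with it (9).

*The Voronoi Regions:* Exactly one ordinary neuron, say $i_*$, is not among $i_1,\dots,i_n$. By (3), (9)–(12) and (17), at all sufficiently large times,

$$w_0=s_0+O(\delta^3),\qquad w_{i_*}=O(\delta^3),\qquad w_{i_j}=\lambda_j(t)s_j+O(\delta^3),$$

where $\delta_j/C\le\lambda_j(t)\le C\delta_j$. We check each part of the support.

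- For a background point, the squared distances to these codewords are respectively $1+\eta^2$, $1$ and $1+\lambda_j^2$, up to $O(\delta^3)$. The unique nearest codeword is $w_{i_*}$.
- For an outlier, the squared distance to $w_0$ is $1-2c\eta+\eta^2+O(\delta^3)\le1-c\eta+O(\delta^3)$. Every other squared distance is at least $1-O(\delta)$. The unique nearest codeword is $w_0$.
- For an anchor point, the unique nearest codeword is again $w_0$.

Only $w_0$ and $w_{i_*}$ are live. Conclusion 1) follows from (7), and Theorem 1 is proved. □

### D. Discussions

Theorem 1 is consistent with the theorem of [1], since every neuron wins infinitely often. It shows that the conclusion cannot be strengthened to guarantee even three live codewords. Nearly equal winning frequencies and an optimal initial codebook do not help.

Nor does a final pass of Lloyd's algorithm help, if codewords with empty regions are left in place. It moves $w_{i_*}$ to the origin and $w_0$ by $O(\delta)$, so the three comparisons above remain valid.

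The dimensions in Theorems 1 and 2 are very large, and the background dominates the distortion. These theorems concern utilization and do not give a large distortion ratio. Such a ratio does occur for the FSCL in the planar example of Appendix C. As the heights $h_j$ tend to $1/2$ and the smoothing radius tends to zero, the distortion of the limit codebook stays bounded away from zero, while that of the four codewords $(\pm1,0),(\pm1,1/2)$ tends to zero. For every $N\ge4$, the ratio to the optimum is therefore unbounded.

We have not proved Theorem 1 for more slowly decreasing learning rates or for the DSCL. Theorem 3 covers the DSCL and rates such as $t^{-3/4}$, but only from suitable initial states and with positive probability.

## IV. Conclusions

We have constructed a smooth source on which the FSCL, with a sufficiently large harmonic learning rate, uses all $N$ neurons almost equally and yet, with high probability, delivers only two live codewords. The same count occurs at global optima of the DSCL objective and of equiprobable quantization. At equilibria, the exact guarantee is $\lfloor N/2\rfloor+1$ live codewords on the line and two in higher dimensions. Whether some other bias update in the class of [1] keeps all codewords live for every admissible source is not settled here.

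## Appendix A
## Proof of Lemma 2

We first study *ideal runs* in a Hilbert space. Each input is $s_0$ with probability $m$. Otherwise it is a unit background vector orthogonal to $s_0$, to the initial weights and to all other inputs. A background input is won by a neuron with least $B_i$. An anchor is won by one with least

$$Z_i=b_i^\beta|w_i-s_0|^2.$$

Fix a sequence of input kinds in which anchors have limiting frequency $m$. In Steps 1–3, asymptotic notation refers to $t\to\infty$. It is uniform over permitted initial states and all choices at ties.

*Step 1: The weights become small.* Suppose that $(1+|w_i|^2)^{1/\beta}\le P$ for all $i$ from some time onward. A background winner then has count at most $P\min_i b_i$. If at most $N'$ neurons have won background inputs before $t$, it follows that

$$N'P\min_i b_i(t)\ge(1-m)t-o(t). \tag{18}$$

First take $N'=N$ and $P=(1+R^2)^{1/\beta}$. By Lemma 1, both $\Pi_i(0,t)$ and $\max_r g_i(r,t)$ tend to zero. By orthogonality, the background contribution to (3) tends to zero as well. Hence eventually $|w_i|\le2\eta$.

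We can now take $P=1.1$, by (5). Since $m\le0.4$, (18) gives $b_i(t)\ge t/(2N)$ eventually. Lemma 1 then yields $\Pi_i(0,t)=O(t^{-2})$ and $\max_r g_i(r,t)=O(1/t)$. If $\lambda_i\in[0,1]$ is the total coefficient of the anchors in $w_i$, we obtain

$$w_i=\lambda_is_0+u_i+O(t^{-2}),\qquad u_i\perp s_0,\qquad|u_i|^2\le(1-\lambda_i)\,O(1/t). \tag{19}$$

At large times, at most one neuron has never won a background input. Otherwise (18), with $N'=N-2$, would give $\min_i b_i\ge t/(1.1N)-o(t)$, whereas the two exceptional neurons would give $\min_i b_i\le mt/2+o(t)\le0.6t/N+o(t)$.

Since $0<\alpha<1$, a neuron that has won a background input retains a nonzero component along it. Thus eventually at most one $Z_i$ is zero.

*Step 2: Anchor wins reinforce themselves.* At large times, an anchor win multiplies $Z_i$ by

$$(1+1/b_i)^\beta(1-\alpha)^2\le\exp\bigl((2\beta N-a)/t\bigr)<1.$$

A background win increases $Z_i$. Indeed, by (19), it changes $|w_i-s_0|^2$ by

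$$2\alpha\bigl(\lambda_i(1-\lambda_i)\eta^2-|u_i|^2+O(t^{-2})\bigr)+\alpha^2(1+|w_i|^2).$$

If $\lambda_i\ge1/2$, this is at least $\alpha^2-O(t^{-3})>0$. If $\lambda_i<1/2$, the squared distance is at least $\eta^2/5$ and decreases by at most $O(t^{-2})$, while $b_i^\beta$ grows by a factor of at least $1+\beta/(2t)$.

After an anchor win, the winner therefore has the strictly least $Z_i$; here we use that at most one $Z_i$ is zero. Consequently, at large times, *a neuron that wins an anchor wins all subsequent anchors until its next background win.*

*Step 3: One neuron keeps the anchor.* Call $t_0$ *favorable* if, for every integer $d\ge1$, the number of anchors in $[t_0,t_0+d)$ is at least

$$\min\{d,\ 2+(1+\theta/2)d/N\}.$$

This has positive probability: require a sufficiently long initial run of anchors, and apply the strong law afterward. By ergodicity, almost every sequence has infinitely many favorable times.

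Choose a favorable $t_0$ so large that every neuron has won since (6) and Step 2 became valid. Since $b_i(t_0)\ge t_0/(2N)$, the choice can be made from the sequence of input kinds alone. Number the winner at $t_0$ as neuron $0$.

By Step 2, the last win before $t_0$ of each other neuron was a background win. Effective counts increase by (6), so

$$B_i(t_0)\le B_0(t_0)+1+\theta/10\qquad(i\ne0).$$

Suppose that the first background win of neuron $0$ after $t_0$ occurs at time $t$. It has won all the anchors in $[t_0,t)$, say $h$ of them. Since $B_i(t)\ge B_0(t)$, (6) shows that every other neuron has won at least $(1-\theta/5)h-1$ times in that interval. Hence

$$t-t_0\ge N(1-\theta/5)h-(N-1).$$

Favorability, with $d=t+1-t_0$, gives $h\ge2+(1+\theta/2)(t+1-t_0)/N$. These inequalities contradict each other, because $(1-\theta/5)(1+\theta/2)\ge1$.

Thus neuron $0$ wins exactly the anchors from $t_0$ onward. It follows that $b_0/t\to m$, $w_0\to s_0$ and $w_i\to0$ for $i\ne0$. Comparing ordinary counts at each neuron's last win shows that their ratios tend to one. Therefore $\Delta(t)\to0$, uniformly over ideal runs with the given sequence.

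*Step 4: Passage to the actual source.* For all large $T$, there is now a set of length-$T$ sequences of input kinds, of probability at least $1-\varepsilon/12$, on which every ideal run has $\Delta(T)\le\rho'/2$ under some numbering.

Fix such a $T$ and let $\delta\to0$. With probability tending to one, uniformly in the initial state and in $\chi$, the first $T$ inputs contain no outlier, and their background vectors have inner products of magnitude at most $L^{-1/4}$ with one another and with the initial weights.

Consider any sequence of such runs with $\delta\to0$. Along a subsequence, the input kinds and winners are constant, the initial biases converge, and the Gram matrix of $s_0$, the initial weights and the inputs converges. For fixed winners, all scores and $\Delta(T)$ are continuous in these data. The limit is therefore an ideal run, possibly with ties. On the above set of sequences, this forces $\Delta(T)\le\rho'$ under some numbering, for all sufficiently small $\delta$. □

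## Appendix B
## Proof of Theorem 2

*A Finite Problem:* Let $n=N-2$, and let $e,e_1,\dots,e_n$ be orthonormal. Take $\eta>0$ small and $\delta=\eta^3$. Define a measure $\nu$ of total mass $N$ with the following atoms.

| Atom | Mass |
|---|---|
| $0$ | $1$ |
| $\eta e$ | $1$ |
| $\delta e_j/2$, for $1\le j\le n$ | $1-\delta$ |
| $e_j+\eta e$, for $1\le j\le n$ | $\delta$ |

Split $\nu$ into $N$ parts of mass one, allowing atoms to be divided, and let $y_i$ be their centroids. Minimizing the total squared error is equivalent to maximizing $\sum_i|y_i|^2$.

The numbers $y_i\cdot e_j$ are nonnegative and sum to $\mu=\delta+(1-\delta)\delta/2$. The numbers $y_i\cdot e$ lie in $[0,\eta]$ and sum to $\eta(1+n\delta)$. Hence

$$\sum_i(y_i\cdot e_j)^2\le\mu\max_i(y_i\cdot e_j)\le\mu^2,\qquad\sum_i(y_i\cdot e)^2\le\eta^2+n^2\eta^2\delta^2.$$

Pairing the two atoms with each index $j$ achieves $\sum_i|y_i|^2\ge\eta^2+n\mu^2$. Every optimal splitting therefore satisfies

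$$\max_i(y_i\cdot e_j)\ge\mu-n^2\eta^2\delta,\qquad\max_i(y_i\cdot e)\ge\frac{\eta}{1+n\delta}.$$

Outside the respective maximizing parts, the $e_j$-coordinates sum to at most $n^2\eta^2\delta$, and the $e$-coordinates to at most $2n\eta\delta$. The maximizing part for $e_j$ thus contains mass at least $1-\delta-2n^2\eta^2$ of the atom $\delta e_j/2$. The one for $e$ contains mass at least $1-2n\delta$ of $\eta e$. These masses exceed $1/2$, so the $n+1$ parts are distinct.

Up to errors $O(\eta\delta)$, with constants depending only on $N$, the centroids are consequently

$$0,\qquad\eta e,\qquad\tfrac32\delta e_1,\ \dots,\ \tfrac32\delta e_n.$$

The atoms $0$ and $\delta e_j/2$ are strictly nearest to the first centroid. The atom $\eta e$ is strictly nearest to the second. So is $e_j+\eta e$, whose squared distance is $1+O(\eta\delta)$ from the second centroid and at least $1+\eta^2-O(\delta)$ from all others. Fix $\eta$ small enough that these comparisons hold with a positive margin common to all optimal splittings.

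*The Source:* For a large integer $\Lambda$, let $x=s+\Lambda z+\xi$, with independent summands. Here $s$ has law $\nu/N$, $z$ is uniform on the unit sphere of an orthogonal space of dimension $\Lambda^6$, and $\xi$ has a smooth density supported in the ball of radius $\Lambda^{-2}$. Asymptotic notation now refers to $\Lambda\to\infty$.

For a partition, let $P_i=\mathcal P(\Omega_i)$. Let $y_i$ and $u_i$ be the conditional means of $s$ and $\Lambda z$ on $\Omega_i$, taken to be zero if $P_i=0$. Put $d_i=\mathbb E[|s-y_i|^2;\,x\in\Omega_i]$. The Cauchy–Schwarz inequality gives $P_i|u_i|^2\le\Lambda^{-4}$. With centroids as codewords, uniformly over partitions,

$$D_i=\Lambda^2P_i+d_i+o(1). \tag{20}$$

Let $d_*$ be the optimal error of the finite problem, divided by $N$. The components of the source have densities and disjoint supports, so a measurable partition realizes an optimal splitting. By (20), both the arithmetic mean and the $(1+\beta)$-power mean of its $D_i$ equal $(\Lambda^2+d_*)/N+o(1)$.

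Take $\varepsilon_0=\Lambda^{-4}$, and consider a solution within $\varepsilon_0$ of either infimum. Replacing its codewords by centroids does not increase the objective. Since the power mean is at least the arithmetic mean, (20) gives

$$\sum_i d_i\le d_*+o(1).$$

Also $P_i\to1/N$. In problem 2) this is imposed. In problem 1), it follows by strict convexity from $\sum_iP_i^{1+\beta}\le N^{-\beta}+o(1)$. The induced splittings of $\nu$ lie in a compact set, and all their limit points are therefore optimal for the finite problem.

Replacing $w_i$ by its centroid lowers either objective by at least $P_i$ times the squared displacement. Hence $w_i=y_i+O(\Lambda^{-2})$. Uniformly over the support,

$$|x-w_i|^2-|x-w_k|^2=|s-y_i|^2-|s-y_k|^2+o(1).$$

For large $\Lambda$, the strict comparisons of the finite problem persist, and exactly two codewords are live. □

## Appendix C
## Proof of Theorem 3

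*Lower Bounds:* Centroids lie in the convex hull of the support, so Section II-B gives two live codewords.

On the line, write $w_1<\dots<w_N$. Since $w_1$ is a centroid, $(-\infty,w_1]$ has positive probability, and $w_1$ is live. Likewise, $w_N$ is live.

If $M_i\ge M_{i+1}$, then $\Omega_i$ lies to the left of $(w_i+w_{i+1})/2$. Its centroid is $w_i$, so there is positive probability between $w_i$ and this midpoint. Thus $w_i$ is live. If $M_i\le M_{i+1}$, the same argument applies to $w_{i+1}$. No two adjacent codewords are dead, and both end codewords are live. This gives at least $\lfloor N/2\rfloor+1$ live codewords.

*Examples:* We specify codewords $w_i^*$ and points $w_i^*\pm v_i$. Codewords intended to be live have $M_i=1$ and $v_i=0$. The others have $M_i=1/5$.

- For $K\ge2$, work in a coordinate plane. The live codewords are $(\pm1,0)$. The others are $(0,h_j)$, for $N-2$ distinct heights $h_j\in[1/2,1)$, with $v_i=(1,0)$.
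- For $K=1$ and $N=2k+1$, the live codewords are $0,2,\dots,2k$. The others are $1,3,\dots,2k-1$, with $v_i=2/3$. For $N=2k+2$, add a live codeword at $2k+2$.

Direct substitution shows that each point $w_i^*\pm v_i$ is strictly won by neuron $i$ under (1), and is strictly nearest to a codeword intended to be live.

Let component $i$ of the source have probability $q_i$ and law $w_i^*\pm v_i+\xi$. The signs are equally likely, and $\xi$ has a smooth symmetric density supported in a ball of small radius $\sigma$. Put

$$b_i^*=q_i\quad\text{for the FSCL},\qquad b_i^*=q_i(|v_i|^2+\mathbb E|\xi|^2)\quad\text{for the DSCL}.$$

Choose the $q_i>0$ so that $(b_i^*)^\beta$ is proportional to $M_i$. This gives an equilibrium with exactly $\ell_K$ live codewords.

By strictness, we can fix $\rho>0$ and then $\sigma\le\rho$ so that every component is won by its own neuron whenever, for some $Q>0$,

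$$|w_i-w_i^*|\le\rho,\qquad\left|\frac{b_i}{Qb_i^*}-1\right|\le\rho\qquad\text{for all }i. \tag{21}$$

*Convergence:* Consider an auxiliary process that always awards component $i$ to neuron $i$. For $X_i(t)=|w_i(t)-w_i^*|^2$,

$$\mathbb E[X_i(t+1)\mid\text{past}]\le(1-q_i\alpha(t))X_i(t)+C\alpha(t)^2.$$

Thus $X_i(t)+C\sum_{r\ge t}\alpha(r)^2$ is a nonnegative supermartingale, and $\sum_t\alpha(t)\mathbb EX_i(t)<\infty$. Since $\sum_t\alpha(t)=\infty$, we have $X_i(t)\to0$ almost surely. The strong law then gives

$$(b_i(t)-b_i(0))/t\to b_i^*. \tag{22}$$

Both limits are uniform over bounded initial weights, which enter (3) only through $\Pi_i(0,t)\to0$.

Take $X_i(0)<\rho^2/(4N)$, and choose $T$ with $C\sum_{r\ge T}\alpha(r)^2<\rho^2/(4N)$. Condition on the event, of positive probability, that the first $T$ inputs all come from the component of one fixed live codeword. The weights with $v_i=0$ always satisfy (21), by convexity. The others do not move before $T$. By the supermartingale maximal inequality, they all satisfy (21) forever with conditional probability at least $1/2$.

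Finally, take $|b_i(0)/(Q_0b_i^*)-1|<\rho/2$. By (22), for large $Q_0$ the biases satisfy (21) at every time, with $Q=Q_0+t$, with conditional probability at least $3/4$.

With positive probability, then, (21) always holds. On that event the actual process coincides with the auxiliary one and converges to the stated equilibrium. The conditions on the initial state define a nonempty open set. □
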